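# An improved approximation ratio for the minimum p-sum problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum $p$-sum problem asks for a vertex ordering that minimizes the weighted $\ell_p$ norm of the edge lengths. For every fixed $p$ we give a randomized polynomial-time algorithm with approximation ratio $(\log n)^{1/p-1/2+o(1)}$ if $1\le p\le 2$, and $(\log n)^{o(1)}$ if $p\ge 2$. On graphs excluding a fixed minor, the ratio is $(\log n)^{o(1)}$ for every fixed $p\ge1$.

## 1 Introduction

Let $G=(V,E)$ be an $n$-vertex graph with positive edge weights $w$, and fix $p\ge1$. For $d:E\to\mathbb R_+$ write $\|d\|=(\sum_e w_e\,d(e)^p)^{1/p}$. An *arrangement* is a bijection $\pi:V\to\{1,\dots,n\}$. It gives the edge $uv$ length $|\pi(u)-\pi(v)|$, and its *cost* is the norm of these lengths. Minimizing the cost is the *minimum $p$-sum* problem [13]. The case $p=1$ is minimum linear arrangement, the case $p=2$ is the 2-SUM problem of seriation [11], and the limit $p\to\infty$ is bandwidth.

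For $p=1$, Rao and Richa [17] obtained the ratio $O(\log n)$. Feige and Lee [10] and Charikar et al. [5] reduced it to $O(\sqrt{\log n}\log\log n)$ using [1], and Janfaza and Qaempanah [12] recently reached $O(\sqrt{\log n})$. For $p=2$, Blum, Konjevod, Ravi, and Vempala [3] gave the ratio $O(\log^{3/2}n)$. For other $p$, the only guarantees we know come from the bandwidth algorithms of [9, 6], which lose at least $\log^3 n$. These bounds all get worse as $p$ grows. We show that the barrier $\sqrt{\log n}$ can in fact be broken for every fixed $p>1$.

**Theorem 1.1.** *Fix $p\ge1$. There is a randomized polynomial-time algorithm which, with high probability, approximates the minimum $p$-sum within*
$$(\log n)^{\max\{1/p-1/2,\;0\}}\cdot 2^{O(\sqrt{\log\log n})}.$$
*On graphs excluding a fixed minor, the ratio is $2^{O(\sqrt{\log\log n})}$.*

For $p=1$ this is weaker than the known bounds, and we prove no matching hardness for any $p$. As in [10], the proof has a single-scale separation theorem and a rounding theorem that combines the scales. Both have to be replaced when $p>1$.

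## 2 The algorithm

We may assume that $n$ is large in terms of $p$, since otherwise every arrangement is a constant-factor approximation. We suppress routine matters of numerical precision. Logarithms are binary, and
$$L=\lceil\log\log n\rceil,\qquad m=2^L,\qquad \eta=2^{-\sqrt L},\qquad \gamma=\eta^3 .$$

Let $d:E\to[1,\infty)$ and $U\subseteq V$, with $|U|=k$. A map $X$ from $U$ to Euclidean space is *$d$-spread* if

1. $\|X_u-X_v\|_2\le d(uv)$ for every edge $uv$ inside $U$, and
2. at most $\gamma k^2$ pairs of $U$ have $\|X_u-X_v\|_2<\gamma k$.

This notion takes the place of separability in [10]. The following rounding theorem is proved in Section 3.

**Theorem 2.1.** *Fix $p\ge 1$ and let $d:E\to[1,\infty)$. Suppose that an oracle, given $U\subseteq V$, returns a $d$-spread map of $U$ or refuses. There is a randomized polynomial-time algorithm which, with probability at least $1/2$, meets a refusal or outputs an arrangement of cost at most $\eta^{-O(1)}\|d\|$.*

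Two cases of Theorem 1.1 follow directly.

**The case $p\ge2$.** Following [3], minimize $\sum_{uv\in E}w_{uv}\|x_u-x_v\|_2^p$ subject to
$$\sum_{v\in S}\|x_u-x_v\|_2^2\ge |S|^3/12\qquad\text{for all } S\subseteq V,\ u\notin S .$$
This is a relaxation. It is convex in the Gram matrix, and its constraints can be separated by sorting. At most $\sqrt{12}\,r$ other points lie within distance $r$ of any $x_u$. Thus for $d(uv)=4\|x_u-x_v\|_2\ge1$, the map $4x$ is $d$-spread on every $U$.

**Excluded minors.** Minimize $\|d\|$ over the spreading metrics of [8], in the form used in [10]. These are the metrics whose nonzero distances are at least $1$ and which satisfy $\sum_{v\in S}d(u,v)\ge|S|^2/5$ whenever $u\in S$ and $|S|\ge2$. Replace $d$ by the shortest-path metric of its edge lengths, which is still spreading. A ball of radius $r\ge1$ then has at most $5r$ points.

By [14, 16] there is a constant $\beta\ge 1$, depending only on the excluded minor, with the following property. For every $\Delta>0$ one can efficiently find a $1$-Lipschitz Euclidean map under which all pairs at distance at least $\Delta$ remain $\Delta/\beta$ apart. Taking $\Delta=\gamma k/5$ and scaling by $5\beta$ gives a $5\beta d$-spread map of $U$.

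**The case $1\le p\le2$.** The semidefinite objective above is not convex for $p<2$, so we generate a relaxation as we round. Call an inequality $\sum_e\lambda_ez_e\ge\lambda$ with all $\lambda_e\ge0$ *valid* if $z_{uv}=|\pi(u)-\pi(v)|^p$ satisfies it for every arrangement $\pi$. Put $\alpha=256\gamma^{-3}(\ln n)^{1/p-1/2}$.

**Theorem 2.2.** *Let $1\le p\le2$, $z:E\to[1,\infty)$ and $d=\alpha z^{1/p}$. Given $U\subseteq V$, one can find in polynomial time either a $d$-spread map of $U$ or a valid inequality that $z$ violates.*

The proof uses the duality between embeddings and spectral gaps (see [15]) and an entropy estimate familiar from random walks [7, 2]. For $p=1$ the resulting inequality plays the role of an expander flow [1].

*Proof.* Let $k=|U|\ge 2$ and $r=2\gamma k$, and consider only pairs and edges inside $U$. Solve the semidefinite program
$$\text{maximize }\sum_{\{u,v\}}\min\{\|X_u-X_v\|_2^2,r^2\}\quad\text{subject to }\|X_u-X_v\|_2\le d(uv)\text{ on edges}.$$
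If its value is at least $(\binom k2-\gamma k^2/2)r^2$, then $X$ is $d$-spread.

Otherwise we use the dual; the program is strictly feasible. Writing $\mathcal L$ for weighted Laplacians, the dual gives $h_{uv}\in[0,1]$ on pairs and $c_e\ge0$ on edges with
$$\mathcal L_h\preceq\mathcal L_c,\qquad \sum_{\{u,v\}}(1-h_{uv})r^2+\sum_ec_ed(e)^2<\Big(\tbinom k2-\gamma k^2/2\Big)r^2 .$$
Set $a=c/k$. Then $\sum h_{uv}>\gamma k^2/2$ and $\sum a_ed(e)^2\le k^3$. The matrix $R=(I+\mathcal L_a)^{-1}$ is symmetric and doubly stochastic. For an edge $e=xy$ put
$$\rho_e=\sum_{u\in U}|R_{ux}-R_{uy}| .$$

We first bound $\rho$. A row $q$ of $R$, indexed by $u$, satisfies $q+\mathcal L_aq=\mathbf 1_u$. It is positive on the component of $u$ in the support of $a$, and zero elsewhere. Pairing with $\ln q$ on that component gives
$$\sum_{xy}a_{xy}(q_x-q_y)(\ln q_x-\ln q_y)=\ln q_u-\sum_xq_x\ln q_x\le\ln k .$$
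By Cauchy–Schwarz and the inequality $2(s-t)^2/(s+t)\le(s-t)(\ln s-\ln t)$, every edge with $a_{xy}>0$ has
$$\rho_{xy}^2\le\sum_u(R_{ux}-R_{uy})(\ln R_{ux}-\ln R_{uy}),$$
where terms with $R_{ux}=R_{uy}=0$ are omitted. Hence
$$\sum_ea_e\rho_e^2\le k\ln k.\tag{1}$$

Now take any arrangement $\pi$, and let $f:U\to\{1,\dots,k\}$ be the rank within $U$. Write $\nabla_e$ for the difference across $e$, so that $|\nabla_ef|\le|\nabla_e\pi|$. At most $\gamma k^2/4$ pairs have ranks within $\gamma k/4$, so $\langle f,\mathcal L_hf\rangle\ge\gamma^3k^4/64$. Since $\mathcal L_h/k\preceq I$, we have $R\preceq(I+\mathcal L_h/k)^{-1}\preceq I-\mathcal L_h/2k$. Therefore
$$A:=\langle f,(I-R)f\rangle\ge\gamma^3k^3/128 .$$

We also have $A=\sum_ea_e\nabla_e(Rf)\nabla_ef$, together with two bounds on the first factor:
$$\sum_ea_e(\nabla_eRf)^2=\langle Rf,\mathcal L_aRf\rangle\le A,\qquad|\nabla_eRf|\le k\rho_e .$$
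Write $|\nabla_eRf|$ as the product of its powers $2-2/p$ and $2/p-1$, and use one bound on each. Hölder's inequality gives
$$A\le A^{1-1/p}\Big(\sum_ea_e(k\rho_e)^{2-p}|\nabla_ef|^p\Big)^{1/p}.$$
Thus the inequality $\sum_ea_e(k\rho_e)^{2-p}z_e\ge\gamma^3k^3/128$ is valid. At the given $z$, by (1) and Hölder's inequality, its left side is at most
$$\alpha^{-p}k^{2-p}(k\ln k)^{1-p/2}(k^3)^{p/2}=\alpha^{-p}k^3(\ln k)^{1-p/2}\le\gamma^3k^3/256.\qquad\square$$

To finish the proof of Theorem 1.1 we use the round-or-cut method [4]. Guess $B$ with $2\,\mathrm{OPT}^p\le B\le4\,\mathrm{OPT}^p$, and run the ellipsoid method on $\{z\ge1:\sum w_ez_e\le B\}$. At a point $z$ of this set, apply Theorem 2.1 with Theorem 2.2 as its oracle, repeating $\mathrm{poly}(n)$ times. With high probability we obtain either an arrangement of cost at most $\eta^{-O(1)}\alpha B^{1/p}$ or a violated valid inequality.

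Let $z^*$ come from an optimal arrangement. The box $z^*+[0,1]^E$ lies in the starting set and satisfies every valid inequality. Hence an arrangement is found within polynomially many iterations.

The exponent of $\ln n$ in Theorem 2.2 cannot be lowered. Order the $D$-cube by binary value after randomly permuting its coordinates. Averaging shows that a constant vector $z_e=\Theta(n^p/D)$ satisfies all valid inequalities. By the Poincaré inequality, every spread map of the cube has an edge of length $\Omega(\gamma n/\sqrt D)$.

## 3 Proof of Theorem 2.1

The recursion of [17] may stretch a cut edge across an entire piece, which is too expensive when $p>1$. We replace each boundary of a piece by a threshold that keeps moving slowly while the piece is laid out. Such thresholds force vertices into the arrangement, and one position may inherit thresholds from $\log n$ levels of the recursion. The main work is to show that they force only a small fraction of the vertices.

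Set
$$K=\eta^{-8},\qquad\kappa=\eta^{-10},\qquad\theta=\eta^{20},\qquad\tau_i=16^i\eta^{-32}.$$
If the oracle refuses, we stop. The expectation bounds below concern sums of nonnegative terms over the nodes created, and are unaffected by stopping.

### Two lemmas

**Lemma 3.1.** *From a $d$-spread map of $U$, where $|U|=k>\kappa$, one can find $\psi:U\to\{k+1,\dots,2k\}$ such that:*

- *every interval of at most $2\eta^7k$ integers contains the values of at most $\eta k$ vertices;*
- *the sum of $w_e|\nabla_e\psi|^p$ over the edges inside $U$ with $|\nabla_e\psi|>d(e)/\eta$ is at most $\frac1m\sum_{e\subseteq U}w_ed(e)^p$.*

*Proof.* Let $g$ be a standard Gaussian vector and let $\omega$ be uniform in $[0,k]$. Put $F(u)=\mathrm{dist}(\langle g,X_u\rangle+\omega,\,k\mathbb Z)$ and $\psi=k+1+\lfloor F\rfloor$.

If $|F(u)-F(v)|\le s$, then the sum or the difference of the two shifted projections is within $s$ of $k\mathbb Z$. When $\|X_u-X_v\|_2\ge\gamma k$, this has probability at most $6s/(\gamma k)$, which is less than $\gamma$ for $s=2\eta^7k$. So with probability at least $3/4$ there are at most $8\gamma k^2$ close pairs, and the first property follows.

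Also $|\nabla_e\psi|\le(|g_e|+1)d(e)$ for a standard Gaussian $g_e$. The Gaussian tail and Markov's inequality give the second property with probability at least $3/4$. Resample until both hold. $\square$

We call integers *levels*. The next lemma combines the covering proof of the maximal inequality with a bucketing argument in the spirit of [17].

**Lemma 3.2.** *Let $\Omega$ be an interval of at most $4k$ levels. Let $\mu,\nu$ be measures on $\mathbb Z$ of mass at most $k$, let $W\ge0$ have sum $Q$, and let $\mathcal C$ be a set of at most $L+1$ integers. One can find a chain $H_0\subseteq\dots\subseteq H_{m+1}=H\subseteq\Omega$ with $|\Omega\setminus H_0|\le\eta^7k$ such that:*

(a) *every subinterval of $\Omega$ with an endpoint in $H_i$, $i\le m$, has at least a $1/(2^i\kappa)$ fraction of its levels in $H_{i+1}$;*

(b) *for $t\in H$ we have $W(t)\le KQ/k$, and $(\mu+\nu)(t,t+\ell]\le K\ell$ for all integers $\ell\ge1$;*

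(c) *for $t\in H$, $c\in\mathcal C$ and integers $1\le\ell\le2^c/m$,*
$$\mu(t,t+\ell]\le\ell\Big(\frac1m+\frac{\kappa\,\mu(N_c)}k\Big),\qquad\text{where } N_c=\bigcup_{t'\in H_0}(t',t'+2^c/m].$$

*Proof.* Suppose that each level $t$ in some set is given an interval $(t,t+\ell_t]$. Choosing greedily from the left yields disjoint intervals whose total length is at least the size of the set. By this observation and Markov's inequality, at most $3k/K$ levels violate (b). Delete them.

Let $g_c(t)$ be the maximum of $\mu(t,t+\ell]/\ell$ over $1\le\ell\le2^c/m$. For each $c$, sort the levels with $g_c(t)>1/m$ into buckets according to $\lceil\log g_c(t)\rceil$. There are $O(L^2)\le1/\eta$ buckets in all. While some nonempty bucket has fewer than $\eta^9k$ surviving levels, delete these levels. Call the remaining set $H$.

For $i=m,\dots,0$, let $H_i$ consist of the levels of $H_{i+1}$ that satisfy (a). The violating intervals have a subcover of multiplicity at most two, so $|H_{i+1}\setminus H_i|\le2|\Omega|/(2^i\kappa)$. Thus $|H\setminus H_0|\le\eta^9k/2$, and $|\Omega\setminus H_0|\le5\eta^8k\le\eta^7k$.

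Finally, if $t\in H$ and $g_c(t)>1/m$, then at least $\eta^9k/2$ levels $t'\in H_0$ have $g_c(t')>g_c(t)/2$. The greedy choice gives $\mu(N_c)\ge\eta^9k\,g_c(t)/4$, which proves (c). $\square$

The levels in $H_0$ are called *cuts*.

### Nodes and sweeps

We think of positions in the arrangement as times. A *sweep* $\sigma$ consists of a function $\psi:V\to\mathbb Z\cup\{\pm\infty\}$ and a nondecreasing, integer-valued step function $\mathrm{pos}_\sigma$ of real time. It is *true* for $u$ at time $x$ if $\psi(u)\le\mathrm{pos}_\sigma(x)$.

The algorithm builds a tree. A node $I$ has an interval $(x_0,x_1]$ of *size* $|I|=k=x_1-x_0$, a list of sweeps, and a monotone Boolean circuit $\Phi$. The circuit has one argument for each sweep and one further argument $M$, the *free bit*. In the *start state* the sweeps are read at time $x_0$ and $M=0$. In the *end state* they are read at time $x_1$ and $M=1$.

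We maintain that $\Phi$ is true for exactly $x_0$ vertices in the start state and for exactly $x_1$ vertices in the end state. The $k$ vertices for which it changes form the *block* of $I$, and they will receive its positions. The root has interval $(0,n]$ and $\Phi=M$. A node of size at most $\kappa$ is a leaf, and its block is ordered arbitrarily.

At a given node we use the following terms.

- The *range* of $\sigma$ is $[\mathrm{pos}_\sigma(x_0),\mathrm{pos}_\sigma(x_1)]$, and its *width* is the length of this range. A sweep of positive width is *active*.
- The *slab* of $\sigma$ is the set of block vertices for which $\sigma$ changes value.
- A block vertex in no slab is *free*. For such a vertex $\Phi=M$.
- A vertex in the slab of $\sigma$ is *exclusive* if, for that vertex, $\Phi=\sigma$ whenever the other arguments lie between their start and end values. The rest of the slab is the *overlap* of $\sigma$.

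Each sweep is *young* or *old*, has a *tier* $i\ge1$, and moves on the set $H_i$ of some chain from Lemma 3.2.

All sweeps are created by one operation. Consider a node of size $k$, and an argument of its circuit that has to pass from $[\psi\le a]$ to $[\psi\le b]$, where $a,b\in H_i$. Suppose there is *room*, meaning that $[a,b]$ contains at least $N=\lceil k/(3\tau_i)\rceil$ levels of $H_{i+1}$. To *open $[a,b]$ at tier $i$*, create two sweeps of tier $i+1$. The sweep $\sigma_1$ visits the first $N$ levels of $H_{i+1}\cap[a,b]$, and $\sigma_2$ visits the last $N$. Each spends time $k/N$ on each level. Replace the argument by
$$\sigma_1\vee(\sigma_2\wedge M).$$
This expression has the required start and end values and always lies between them.

The new sweeps have width zero if $N=1$, and at most $2^i\kappa N$ otherwise, by (a). In either case,
$$\text{a sweep of tier $j$ created at a node of size $k$ has width at most }\eta\theta4^{-j}k.\tag{2}$$
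Later perturbations will stretch time by a factor of less than $3$. Hence
$$\text{a sweep of tier $j$ holds each level for at most $\tau_j$ integer times.}\tag{3}$$
By (3), there is always room to open the range of a sweep at its own tier. We call this *opening the sweep*. The two new sweeps are young if it was young, and old if it was old.

### The recursion

Let $h(I)=\lceil\log|I|\rceil$. For an integer $0\le s<h(I)$, the *checkpoint* $c(I,s)$ is the unique integer in $[s,h(I))$ divisible by the largest power of two, where $0$ counts as divisible by every power. For fixed $I$, the checkpoints take at most $L+1$ values as $s$ varies. The same holds for fixed $s$ as $I$ moves down a path.

A node is split by a *fresh step* or by a *replay*, both defined below. If $J$ is split by a replay, let $a(J,s)$ be the fraction of its positions lying in children of size at most $2^{c(J,s)}$. Put $a(J,s)=0$ for $s\ge h(J)$. The *age* of a young sweep is the number of fresh steps through which it has been active.

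At a non-leaf node of size $k$, first open every active sweep to which one of these rules applies.

- **(R1)** It has tier $i$ and width greater than $\theta4^{-i}k$.
- **(R2)** It is young, has age $L$, and its overlap has more than $k/m$ vertices.
- **(R3)** It is old, and for some $s$ the numbers $a(J,s)$ sum to more than $1/\eta$ over the replays $J$ it has lived through.

If an active young sweep of age $L$ remains, replay one such sweep. Otherwise take a fresh step. Each step defines a function $\psi$, an interval $\Omega$, and sets $S(t,y)$.

**Fresh step.** Apply the oracle and Lemma 3.1 to the block to obtain $\psi$. Set $\psi=+\infty$ on the vertices before the block and $\psi=-\infty$ on those after it.

Then perturb each active young sweep independently. Choose $\xi$ uniformly in $[-1/L,1/L]$, and move each of its switching times $T\in(x_0,x_1]$ to $T+\xi\min\{T-x_0,x_1-T\}$. A sweep is perturbed at most $L$ times along a path, so time is stretched by at most $(1+1/L)^L<3$.

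Let $S(t,y)$ be the set of $u$ for which $\Phi$ is true when $M=[\psi(u)\le t]$ and the sweeps are read at time $y$. Let $\Omega=[0,3k]\cap\mathbb Z$.

**Replay of $\sigma$.** Let $\psi(u)$ be the least $t\in\{1,\dots,k\}$ such that $\sigma$ is true for $u$ at time $x_0+t$. Put $\psi(u)=-\infty$ instead if $\sigma$ is true at $x_0$, and $\psi(u)=+\infty$ if it is false at $x_1$.

Let $S(t,y)$ be the set of $u$ for which $\Phi$ is true when the argument $\sigma$ equals $[\psi(u)\le t]$, the free bit equals $[t\ge k/2]$, and the other sweeps are read at time $y$. Let $\Omega=[k/3,2k/3]\cap\mathbb Z$.

**The children.** Let $y(t)$ be the least fixed point of the monotone map $y\mapsto|S(t,y)|$ on $\{x_0,\dots,x_1\}$. For $t\ge2k$ in a fresh step, and $t\ge k$ in a replay, use the fixed point $x_1$ instead. Then $y(t)$ is nondecreasing, and the sets $S(t,y(t))$ are nested.

Apply Lemma 3.2 with $\mu$ counting the finite values of $\psi$ on the block, and with $\nu(t)=y(t)-y(t-1)$. In a replay take $W=0$, and let $\mathcal C$ be the set of checkpoints of the node. In a fresh step take $\mathcal C=\emptyset$ and
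$$W(t)=\sum w_{uv}|\psi(u)-\psi(v)|^{p-1},$$
where the sum is over edges inside the block with $\psi(u)\le t<\psi(v)$.

For consecutive cuts $a<b$ with $y(a)<y(b)$, create a child with interval $(y(a),y(b)]$. It inherits the other sweeps, and the argument $[\psi\le t]$ is replaced by opening $[a,b]$. There is room, because the child has size at most $K(b-a)$ by (b), while $[a,b]$ contains at least $(b-a)/\kappa$ levels of $H_1$ by (a).

- In a fresh step we open at tier $0$, and the new sweeps are young. Cuts exist in both $[0,k]$ and $[2k,3k]$, so these children cover the node.
- In a replay we open at the tier of $\sigma$, and the new sweeps are old. The former free bit becomes the child's free bit if $a<k/2\le b$. It becomes $0$ in earlier children and $1$ in later ones.

A replay with first cut $a$ and last cut $b$ also has two *end children*, $(x_0,y(a)]$ and $(y(b),x_1]$, omitted if empty. In them the former free bit is $0$ and $1$ respectively. We replace $\sigma$ by opening, at its own tier, the part of its range visited during $[x_0,x_0+a]$ or $[x_0+b,x_1]$ respectively. Each of these intervals has at least $k/3$ integer times, so (3) gives room. These new sweeps are young, and we count this as an opening of $\sigma$.

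The start and end states of each child give sets of the form $S(t,y(t))$, so the invariant is preserved. Every replacement lies between the start and end values of the argument it replaces. Consequently the overlap of a sweep can only shrink down the tree.

The sweeps descending from one fresh step form its *family*. Along a path, a sweep is always replaced by two sweeps of the next tier. So at every node,
$$\sum_{\sigma\text{ in one family}}2^{-\mathrm{tier}(\sigma)}\le1.\tag{4}$$
An active sweep of tier $i+1$ requires $n>3\tau_i$. Thus tiers are at most $\log_{16}n+2$, and a family contributes $O(n^{1/4})$ sweeps to any path. The next proposition shows that a path has at most $m$ fresh steps, so the algorithm runs in polynomial time.

### The analysis

**Proposition 3.3.** *At a non-leaf node of size $k$, after the openings, the slabs together contain at most $\eta k$ vertices. In a fresh step every child has size at most $3\eta k$. In a replay the end children have total size at most $\eta k$.*

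*Proof.* We use induction down the tree, so every fresh step above the node $I$ has at least halved the size. Put $s=h(I)+L$. By (R1) and (2), an active sweep of tier $i$ has width at most $\theta4^{-i}k$. There are two cases.

1. *The sweep is young, or it descends from a replay $J$ with $h(J)\le s$.* By (b), its slab has size at most $K$ times its width. Suppose that $g$ fresh steps lie strictly between the step that began its family and $I$. At most $L+1$ of them lie below $J$, and each young sweep is active through at most $L$ of them. So its tier is at least $(g-L-1)/L$. By (4), this case contributes at most
$$K\theta k\sum_{g\ge0}\min\{1,2^{-(g-L-1)/L}\}=O(K\theta Lk).$$

2. *The sweep is old and descends from a replay $J$ with $h(J)>s$.* Let $c=c(J,s)\ge s$. The width is at most $k\le2^c/m$, so (c) applies.

   We bound $\mu(N_c)$ at $J$. By (R2), all but $|J|/m$ of the vertices counted by $\mu$ are exclusive. An exclusive vertex with $\psi(u)\in N_c$ lies in the child that begins at the last cut below $\psi(u)$. By (b), each child contains at most $K2^c/m$ such vertices. At most $|J|/2^c$ children have size greater than $2^c$. Therefore
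$$\mu(N_c)/|J|\le a(J,s)+(K+1)/m .$$
   The slab thus has size at most $\theta4^{-i}k\,\big(\kappa\,a(J,s)+3\kappa K/m\big)$.

   By (4), and because there are at most $m$ families, the second terms sum to at most $3\theta\kappa Kk$. For the first terms, let $A_J$ be the sum of $a(J',s)$ over the replays strictly between $J$ and $I$. By (R3), each active sweep descending from $J$ has tier at least $A_J/(1+1/\eta)$. So the first terms sum to at most
$$\theta\kappa k\sum_Ja(J,s)\,2^{-A_J/(1+1/\eta)}=O(\theta\kappa k/\eta).$$

The total is $O(\eta^2k)\le\eta k$.

In a fresh step, let $r(t)$ be $x_0$ plus the number of block vertices with $\psi\le t$. All but $\eta k$ block vertices are free, so
$$|y(t)-r(t)|\le\eta k.\tag{5}$$
Consecutive cuts differ by at most $2\eta^7k$, so Lemma 3.1 bounds the size of each child by $3\eta k$. In a replay there are cuts on both sides of $k/2$, so no free vertex goes to an end child. $\square$

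**Proposition 3.4.** *Condition on the history up to the creation of a sweep $\sigma$ at a node of size $k$. The nodes at which $\sigma$ is opened have expected total size at most $4\eta k$.*

*Proof.* The nodes at which $\sigma$ is opened or replayed are disjoint, apart from the end children inside each replay. By Proposition 3.3, end children contribute at most $\eta k$. The widths of $\sigma$ on disjoint nodes sum to at most its initial width, so (R1) contributes at most $\eta k$ by (2).

*Rule (R3).* Fix the tree and $s$, and follow the path to a uniformly random position. At a replay $J$, the size drops from above $2^{c(J,s)}$ to at most $2^{c(J,s)}$ with probability $a(J,s)$. At most $L+1$ such drops occur on a path. The product of the factors $2^{-\mathbf 1[\text{drop}]}/(1-a(J,s)/2)$ has mean one. Hence
$$\Pr\Big[\sum_Ja(J,s)>1/\eta\Big]\le2^{L+1}e^{-1/(2\eta)} .$$
Summing over the at most $m$ values of $s$, (R3) contributes at most $\eta k$.

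*Rule (R2).* Consider a fresh step at a node $(x_0,x_1]$ of size $k'$, and a vertex $u$ in the overlap of $\sigma$. Let $T$ and $T'$ be the times at which $\sigma$ becomes true for $u$ before and after the perturbation. Condition on $\psi$ and on the perturbations of all other sweeps.

For real $x$, let $R(x)$ assign the other arguments for $u$ as follows. The other sweeps are read at time $x$, clamped to $[x_0,x_1]$, and $M=[r(\psi(u))\le x]$. Each of $\Phi(0,R(x))$ and $\Phi(1,R(x))$, where the first argument is $\sigma$, changes value at most once as $x$ increases. The two change times do not depend on the perturbation of $\sigma$.

Suppose that $T'$ is more than $5\eta k'$ from both change times, and that $u$ is in the slab of $\sigma$ in its child. That child contains $T'$ and has size at most $3\eta k'$. By (5), throughout the child the other arguments lie between $R(T'-5\eta k')$ and $R(T'+5\eta k')$. So in the child $\Phi$ depends only on $\sigma$, and $u$ is exclusive.

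If $T$ is at least $k'/400$ from both ends of the node, then $T'$ is uniform on an interval of length at least $k'/(200L)$. In this case $u$ stays in the overlap with probability $O(\eta L)\le1/64$.

Otherwise $u$ can stay in the overlap only by entering a *marginal* child, meaning one within $k'/200$ of an end. Marginal children have total size at most $k'/64$.

It follows that the indicator that $u$ is in the overlap, multiplied by $64$ for every fresh step into a non-marginal child, is a supermartingale. So with probability at most $8^{-L}$, the vertex $u$ is still in the overlap at age $L$ after fewer than $L/2$ marginal steps. A node at which (R2) applies is at most $m$ times as large as its overlap. Such nodes with fewer than $L/2$ marginal steps therefore have expected total size at most $m8^{-L}k=4^{-L}k$.

The positions with at least $L/2$ marginal steps among the $L$ number at most $2^L64^{-L/2}k=4^{-L}k$. Thus (R2) contributes at most $2\cdot4^{-L}k\le\eta k$. $\square$

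Let $J$ be a node split by a fresh step, with function $\psi_J$. Let $Z_{J,i}$ be the sum, over the tier $i$ sweeps of its family, of the sizes of the nodes where they were created. Let $Y_i$ and $O_i$ be the expected contributions of young and old sweeps, given $J$ and $\psi_J$. Then $Y_1\le2|J|$ and $O_1=0$, and Proposition 3.4 gives
$$Y_{i+1}\le8\eta Y_i,\qquad O_{i+1}\le2Y_i+8\eta O_i .$$
Consequently
$$\mathbb E\,[Z_{J,i}\mid J,\psi_J]\le4i(8\eta)^{i-2}|J|\qquad(i\ge2).\tag{6}$$

An old sweep at level $\ell$ agrees with the replayed young sweep at time $x_0+\ell$. So at any time, every sweep of the family equals $[\psi_J\le t]$ for some level $t$ in the set $H$ chosen at $J$. We call $t$ its *true level*. Let $T_{J,i}(t)$ be the number of positions $x$ whose leaf carries a tier $i$ sweep of this family with true level $t$ at time $x$. Then
$$\sum_tT_{J,i}(t)\le Z_{J,i},\qquad T_{J,i}(t)\le\Delta_i:=8^i\tau_i^2=2^{11i}\eta^{-64}.\tag{7}$$

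The first bound is immediate. For the second, a level lies in the range of a sweep at no more than two of the disjoint nodes where it is active and is replaced. Each such node creates at most four sweeps on the same chain. Likewise a level lies between consecutive cuts for at most two children of a step. So the number of sweeps whose range contains a given level grows by a factor of at most $8$ per tier.

By (3), young sweeps therefore contribute at most $8^i\tau_i$ to $T_{J,i}(t)$. A young sweep of tier $j<i$ holds $t$ for at most $\tau_j$ integer times. Each of these times gives at most one level of one replay, and that level lies in the ranges of at most $8^{i-j}$ old sweeps of tier $i$. The total is at most $8^i\tau_i(1+\sum_{1\le j<i}\tau_j)\le\Delta_i$.

**Proposition 3.5.** *Let $\pi$ be the output, and let $\pi(u)<\pi(v)$. Either $\pi(v)-\pi(u)\le2\kappa$, or there is a fresh step $J$ whose block contains $u$ and $v$ and for which*
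$$\pi(v)-\pi(u)\le2\kappa+\sum_i\ \sum_{\psi_J(u)\le t<\psi_J(v)}T_{J,i}(t).$$

*Proof.* For a position $x$, read the sweeps of its leaf at time $x$ and set the leaf's free bit to $0$. Through the substitutions, this gives a value to every argument at every ancestor of the leaf. By induction up the tree, these values are nondecreasing in $x$. Say that an argument *separates* at $x$ if it is true for $u$ and false for $v$.

Let $I$ be the lowest node whose block contains both vertices. Consider the positions strictly between the leaves of $u$ and $v$. Their number is at least $\pi(v)-\pi(u)-2\kappa$, and we may assume that there is at least one. At each of them, the circuit of $I$ is true for $u$ and false for $v$. By monotonicity, some argument is true for $u$ at the first such position and false for $v$ at the last. This argument separates at all of them.

The free bit of a node strictly below $I$ never separates at these positions. Indeed, the block of such a node misses $u$, which comes earlier, or misses $v$, which comes later. In a fresh step there, $\psi(u)=+\infty$ or $\psi(v)=-\infty$, so the bit does not separate. In a replay, the bit becomes a constant or the free bit of a child.

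The separating argument is therefore either a sweep at $I$, or the free bit of $I$ with $I$ split by a fresh step. In both cases it expands into a monotone function of lower free bits and of sweeps from a single family, begun at $I$ or at an ancestor $J$ of $I$. At each position under consideration, one of these sweeps must separate. Its true level $t$ then satisfies $\psi_J(u)\le t<\psi_J(v)$, where $J=I$ if the family begins at $I$. $\square$

It remains to add up the cost. Let $\delta(e)$ be the maximum of $1$ and of $|\nabla_e\psi_J|$ over the fresh steps whose blocks contain $e$. There are at most $m$ such steps, so Lemma 3.1 gives $\|\delta\|^p\le2\eta^{-p}\|d\|^p$.

Let $i_0=\lceil3\sqrt L\rceil$. By (7), the term $2\kappa$ and the tiers $i\le i_0$ in Proposition 3.5 contribute at most $\eta^{-O(1)}\delta(e)$ to the length of $e$.

For $i>i_0$, let $F_{J,i}(e)$ be the sum of $T_{J,i}(t)$ over the levels between the two values of $\psi_J$ on $e$. Let $Q_J=\sum_{e\subseteq J}w_e|\nabla_e\psi_J|^p$, which is the sum of the function $W$ used at $J$. By (7) and (b),
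$$\sum_{e\subseteq J}w_eF_{J,i}(e)^p\le\Delta_i^{p-1}\sum_tW(t)\,T_{J,i}(t)\le\Delta_i^{p-1}KQ_J\frac{Z_{J,i}}{|J|}.$$
Also $\sum_JQ_J\le m\|\delta\|^p$. So (6) gives
$$\mathbb E\,\big\|\max_JF_{J,i}\big\|^p\le\Delta_i^{p-1}K\cdot4i(8\eta)^{i-2}\cdot2m\,\eta^{-p}\|d\|^p\le\big(2^{-i}\eta^{-O(1)}\|d\|\big)^p .$$
The last step uses $m\eta^{i-2}\le\eta^{i/2}$ for $i>i_0$, and the assumption that $n$ is large in terms of $p$.

Summing over $i$, the expected cost is at most $\eta^{-O(1)}\|d\|$, where runs that meet a refusal count as zero. Markov's inequality completes the proof of Theorem 2.1. $\square$
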